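\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\I{{\mathbb I}}
\def\HH{{\mathcal H}}
\def\F{{\mathcal F}}
\def\e{{\varepsilon}}
\def\dd{\,{\rm d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title[A strong Szeg\H o theorem for ball probabilities]{A strong Szeg\H o theorem for ball probabilities of stationary Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Z_n$ be the probability that a centered stationary Gaussian sequence stays in $[-x,x]$ up to time $n$. When the spectral density $f$ is bounded away from zero, we prove that $Z_n\sim c\lambda^n$ for some $c,\lambda>0$ if and only if the spectral measure has no singular part and $\log f\in H^{1/2}$. Asymptotics of the same form hold for every absolutely regular stationary Gaussian sequence, and for every absolutely regular stationary Gaussian process with continuous paths. For a class of long memory sequences, the correction to the exponential is given by a Toeplitz determinant. In particular, $Z_n\sim c\,n^{-(2H-1)^2/8}\lambda^n$ for fractional Gaussian noise with $H>1/2$, at every level $x$.
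\end{abstract}

\maketitle

\section{\bf Introduction-Results.}\label{s1}

Let $X=\{X_t,t\in\I\}$ be a centered stationary Gaussian process indexed by $\I=\Z$ or $\I=\R$, with covariance $\gamma(t)=\E X_0X_t$. We suppose that $\gamma(0)>0$, and that the paths are continuous if $\I=\R$. For $x>0$, consider the ball probability
$$Z_T(x)=\P\big\{|X_t|\le x\ \text{ for all } t\in \I\cap(0,T]\big\}.$$
For a sequence with summable covariance, the Khatri--\v Sid\'ak inequality and the decoupling inequality of Klein, Landau and Shucker \cite{KLS} place $Z_n(x)$ between $Z_1(x)^n$ and $Z_1(x)^{n/p}$, for some finite $p$. The optimal exponents in the decoupling inequality were found by Chen, Dafnis and Paouris \cite{CDP}. Weber \cite{W2}, continuing \cite{W1}, asked what can be said without summability and proposed to look for the answer in Toeplitz determinants. He obtained an upper bound for $Z_n(x)$ from the Brascamp--Lieb inequality and the strong Szeg\H o theorem. In general, these upper and lower bounds differ by an exponential factor.

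Royen's correlation inequality \cite{R,LM} gives $Z_{S+T}(x)\ge Z_S(x)Z_T(x)$. Hence
\begin{equation}\label{rate}
\lambda(x)=\lim_{T\to\infty}Z_T(x)^{1/T}\in(0,1]\quad\text{exists, and}\quad Z_T(x)\le\lambda(x)^T .
\end{equation}
Feldheim, Feldheim and Mukherjee \cite{FFM} showed that $\lambda(x)$ does not depend on the singular part of the spectral measure, and that $\lambda(x)<1$ exactly when the absolutely continuous part is nonzero. (When $\I=\R$ they assume a logarithmic moment.) In Markov situations such rates are eigenvalues, see \cite{AMZ}, and Breiman \cite{Br} found the exact asymptotics for the Ornstein--Uhlenbeck process. For general processes, the results known to us determine $Z_T(x)$ at a fixed level only up to a factor $e^{o(T)}$.

\vskip 2pt
We study this factor. If the indicator of $[-x,x]$ is replaced by $e^{-y^2/2}$, then $Z_n$ becomes a Toeplitz determinant raised to the power $-1/2$, and \eqref{rate} corresponds to Szeg\H o's first limit theorem. We show that the strong limit theorem, its converse, and the Fisher--Hartwig asymptotics for poles all have counterparts for the ball probability itself.

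We begin with a two-sided decoupling inequality for Gaussian vectors. Principal submatrices of a matrix $C$ are denoted by $C_J$.

\begin{theorem}\label{t1}
Let $Y$ be a centered Gaussian vector in $\R^n$ with covariance matrix $C$, and let $J_1,\dots,J_N$ be a partition of $\{1,\dots,n\}$. Let $0\le a\le a'<\infty$, and let $V_1,\dots,V_n$ be even $C^2$ functions such that $a\le V_j'(y)/y\le a'$ for $y\neq0$. Then
$$R(a)\ \le\ \frac{\E\prod_{j=1}^ne^{-V_j(Y_j)}}{\prod_{i=1}^N\E\prod_{j\in J_i}e^{-V_j(Y_j)}}\ \le\ R(a'),\qquad\text{where}\quad
R(s)=\bigg(\frac{\prod_{i=1}^N\det(I+sC_{J_i})}{\det(I+sC)}\bigg)^{\frac12}.$$
\end{theorem}

Both bounds are attained by quadratic $V_j$. The proof rests on Royen's Laplace transform argument. When $V_j''\ge a$, the lower bound can also be derived from Milman's version \cite{M} of the inverse Brascamp--Lieb inequality of Nakamura and Tsuji. For intervals and one-point blocks, the limiting upper bound $R(\infty)$ follows from the refined \v Sid\'ak inequality of \cite{ACS}.

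\vskip 3pt
We turn to stationary processes.

\begin{definition}\label{d1}
Let $P_-$ and $P_L$ be the orthogonal projections of $L^2(\P)$ onto the closed spans of $\{X_t,t\le0\}$ and $\{X_t,t>L\}$. The process $X$ is absolutely regular if the Hilbert--Schmidt norm of $P_LP_-$ tends to $0$ as $L\to\infty$.
\end{definition}

For Gaussian processes this is the usual $\beta$-mixing property, and no rate is imposed. Let $H^{1/2}$ be the space of integrable functions $u$ on the circle with $\sum_k|k||\hat u(k)|^2<\infty$. When $\I=\Z$, write the spectral measure as ${\rm d}\mu=f(t)\frac{{\rm d}t}{2\pi}+{\rm d}\mu_s$, with $\mu_s$ singular. By a theorem of Ibragimov and Solev \cite[Ch.\,IV]{IR}, the sequence is absolutely regular if and only if
\begin{equation}\label{is}
\mu_s=0\quad\text{and}\quad f(t)=|q(e^{it})|^2e^{u(t)},\quad\text{with $q$ a polynomial and $u\in H^{1/2}$ real.}
\end{equation}

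\begin{theorem}\label{t2}
Let $X$ be absolutely regular, with $\I=\Z$ or $\I=\R$. For every $x>0$ there is $c(x)\in(0,1]$ such that
$$Z_T(x)\sim c(x)\,\lambda(x)^T,\qquad T\to\infty.$$
\end{theorem}

For the converse we recall the linear theory, see \cite[Ch.\,2 and 6]{S}. Let $\I=\Z$, and let $\log f$ be integrable, with Fourier coefficients $c_k$. Put
$$D_n(\mu)=\det\{\gamma(i-j)\}_{i,j=1}^n,\quad G(f)=e^{c_0},\quad b_n(\mu)=\frac{D_n(\mu)}{G(f)^n},\quad b(f)=\exp\sum_{k\ge1}k|c_k|^2\le\infty .$$
Szeg\H o's first theorem states that $D_n(\mu)^{1/n}\to G(f)$. The strong theorem, in the optimal form due to Ibragimov and to Golinskii and Ibragimov, states that
\begin{equation}\label{sz}
b_n(\mu)\uparrow b(f)\ \text{ if }\mu_s=0,\qquad\quad b_n(\mu)\uparrow\infty\ \text{ if }\mu_s\ne0 .
\end{equation}
We write $\mu+\kappa$ for the measure obtained by adding the constant $\kappa$ to $f$, and $\inf f$ for the essential infimum. Our main result is the following.

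\begin{theorem}\label{t3}
Let $\I=\Z$ and $\inf f>0$, the singular part being arbitrary. For every $x>0$ there is $\kappa>0$ such that
\begin{equation}\label{two}
b_n(\mu)^{-\frac12}\ \le\ \frac{Z_n(x)}{\lambda(x)^n}\ \le\ b_n(\mu+\kappa)^{-\frac12},\qquad n\ge1 .
\end{equation}
Moreover, the following assertions are equivalent.
\begin{itemize}
\item[(i)] $\limsup_n Z_n(x)/\lambda(x)^n>0$ for some $x>0$.
\item[(ii)] For every $x>0$ there is $c(x)>0$ such that $Z_n(x)\sim c(x)\lambda(x)^n$.
\item[(iii)] $\mu_s=0$ and $\sum_{k\ge1}k|c_k|^2<\infty$.
\end{itemize}
When they hold, $c(x)\ge b(f)^{-1/2}$, and $c(x)\to b(f)^{-1/2}$ as $x\to0$.
\end{theorem}

Thus a singular part, which leaves $\lambda(x)$ unchanged, always affects the next term.

Condition (iii) fails for the usual long memory models. For these, the lower bound in \eqref{two} gives the exact correction, up to a constant. Recall that $f$ is an $A_2$ weight if the product of the averages of $f$ and of $1/f$ over an arc is bounded uniformly over arcs.

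\begin{theorem}\label{t4}
Let $\I=\Z$, $\mu_s=0$ and $\inf f>0$. Assume that $f$ is an $A_2$ weight, and that the outer function $A$ with $|A|^2=1/f$ belongs to $H^{1/2}$. Then for every $x>0$ there is $c(x)\in(0,\infty)$ such that
$$Z_n(x)\ \sim\ c(x)\,\lambda(x)^n\,\Big(\frac{G(f)^n}{D_n(\mu)}\Big)^{\frac12}.$$
\end{theorem}

\begin{corollary}\label{co}
Let $\I=\Z$, $\mu_s=0$ and $f(t)=f_*(t)\prod_{r=1}^m|e^{it}-e^{it_r}|^{-2d_r}$, where the points $e^{it_r}$ are distinct, $0<d_r<1/2$, and $f_*$ is a positive $C^2$ function on the circle. Then for every $x>0$ there is $c(x)>0$ such that
$$Z_n(x)\sim c(x)\,n^{-\frac12\sum_rd_r^2}\,\lambda(x)^n .$$
In particular, for fractional Gaussian noise of index $H\in(1/2,1)$,
$$\P\Big\{\max_{1\le j\le n}|X_j|\le x\Big\}\sim c(x)\,n^{-(2H-1)^2/8}\,\lambda(x)^n .$$
\end{corollary}

The power of $n$ is explicit and does not depend on $x$, although we have no formula for $\lambda(x)$ or $c(x)$. The assumption $\inf f>0$ cannot be dropped from Theorem \ref{t3}: the differences of a white noise violate (iii), but they satisfy (ii) by Theorem \ref{t2}. We do not obtain a criterion when $\inf f=0$, and fractional Gaussian noise with $H<1/2$ is not covered.

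The proof of Theorem \ref{t2} uses no transfer operator. Absolute regularity makes $Z_n/\lambda^n$ asymptotically almost periodic, and the Brascamp--Lieb variance inequality for the conditioned law rules out oscillations. Log-concavity of a conditioned Gaussian law is also used in \cite{P}, for a one-sided problem. Examples are given in Section \ref{s6}.

\section{\bf Proof of Theorem \ref{t1}.}\label{s2}

If the blocks are split off one at a time, the three ratios in the statement telescope. So we may assume that $N=2$. Put
$$C(t)=\begin{pmatrix}C_{J_1}&tB\\ tB^*&C_{J_2}\end{pmatrix},\qquad 0\le t\le1,$$
where $B$ is such that $C(1)=C$. Let $z(t)$ be the expectation of $\prod_je^{-V_j(Y_j)}$ when $Y$ has covariance $C(t)$. We have to estimate $z(1)/z(0)$.

For $s\ge0$ let $\varphi_j(s)=\exp\{-V_j(\sqrt{2s})\}$. This function is $C^1$, and $m_j=-\varphi_j'/\varphi_j$ takes its values in $[a,a']$. Under $\E_t$, let $Y^1,Y^2,Y^3$ be independent centered Gaussian vectors with covariance $C(t)$. Put $S_j=\frac12\sum_{k=1}^3(Y_j^k)^2$, and let $M$ be the diagonal matrix with entries $m_j(S_j)$. For a fixed diagonal matrix $m\ge0$, write $d_t(m)=\det(I+C(t)m)>0$.

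\begin{lemma}\label{l1}
The function $z$ is $C^1$, and
$$z(t)=\E_t\Big[d_t(M)\prod_j\varphi_j(S_j)\Big],\qquad z'(t)=-\frac12\,\E_t\Big[(\partial_td_t)(M)\prod_j\varphi_j(S_j)\Big].$$
\end{lemma}

\begin{proof}
Let $\Phi_J=\prod_{j\in J}(-\varphi_j'(S_j))\prod_{j\notin J}\varphi_j(S_j)$. We have $d_t(m)=\sum_J\det C_J(t)\prod_{j\in J}m_{jj}$, and $\E_t\Phi_J$ is continuous in $t$. So it is enough to show that
\begin{equation}\label{roy}
z(t)=\sum_J\det C_J(t)\,\E_t\Phi_J,\qquad z(t)-z(0)=-\frac12\int_0^t\sum_J\big(\partial_r\det C_J(r)\big)\,\E_r\Phi_J\dd r .
\end{equation}
These identities are linear in each $\varphi_j$. Suppose that $\varphi_j(s)=e^{-k_js}$ with $k_j\ge0$, and let $k={\rm diag}(k_j)$. Then $z(t)=d_t(k)^{-1/2}$ and $\E_t\prod_j\varphi_j(S_j)=d_t(k)^{-3/2}$, so \eqref{roy} holds.

It therefore holds for polynomials in $e^{-s}$. By polynomial approximation in $C^1[0,1]$, it holds for all $C^1$ functions that are constant for large $s$. Finally, replace the given $\varphi_j$ by $\varphi_j(0)+\int_0^s\varphi_j'\chi$, where the continuous cutoff $\chi\ge0$ has compact support and increases to $1$. These functions and their derivatives converge boundedly to $\varphi_j$ and $\varphi_j'$, and \eqref{roy} follows.
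\end{proof}

Denote the two diagonal blocks of $m$ by $m_{(1)},m_{(2)}$, and put
$$N_i=m_{(i)}^{1/2}\big(I+m_{(i)}^{1/2}C_{J_i}m_{(i)}^{1/2}\big)^{-1}m_{(i)}^{1/2}.$$
For invertible $m$ we have $N_i=(m_{(i)}^{-1}+C_{J_i})^{-1}$. Hence $N_i$ is a nondecreasing function of $m\ge0$ in the order of symmetric matrices. Taking a Schur complement gives
$$d_t(m)=d_0(m)\prod_k\big(1-t^2r_k(m)\big),$$
where $r_1(m)\ge r_2(m)\ge\dots$ are the squared singular values of $N_1^{1/2}BN_2^{1/2}$. They are less than $1$, since $d_t(m)>0$ on $[0,1]$. By the min-max principle they are nondecreasing in $N_1$ and in $N_2$. Therefore
$$q_t(m):=-\frac12\,\partial_t\log d_t(m)=\sum_k\frac{t\,r_k(m)}{1-t^2r_k(m)}$$
is nondecreasing in $m$.

By Lemma \ref{l1}, $z'(t)/z(t)$ is the mean of $q_t(M)$ under a probability measure. Since $aI\le M\le a'I$, we get
$$q_t(aI)\le \frac{z'(t)}{z(t)}\le q_t(a'I).$$
As $\int_0^1q_t(sI)\dd t=\log R(s)$, integration proves the theorem.\qed

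\section{\bf Proof of Theorem \ref{t2}.}\label{s3}

We work on the path space, so that random variables can be translated in time. Let $\HH$ be the closed span of the $X_t$ in $L^2(\P)$, with norm $\|\cdot\|$. Let $U$ be the unitary operator on $\HH$ such that $UX_t=X_{t+1}$. Put $\F_{\le k}=\sigma(X_t,t\le k)$ and $\F_{>k}=\sigma(X_t,t>k)$, and
$$M_j=\sup\{|X_t|,\ t\in\I\cap(j-1,j]\},\qquad j\in\Z .$$

We call \emph{weight} a random variable $w$ with $\E w>0$ which is an almost sure limit of variables $\varphi(h_1,\dots,h_m)$, where $h_i\in\HH$ and $\varphi:\R^m\to[0,1]$ is even and log-concave. For example, the indicator of $\{M_j\le s\}$ is a weight for each $s>0$, since a centered Gaussian measure on a separable Banach space charges every ball centered at the origin. Write ${\rm d}\P_w=w\dd\P/\E w$.

For weights $w,w'$, elements $h,h_i$ of $\HH$, and smooth $\psi$ with bounded gradient, we have
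\begin{align}
&\E[ww']\ge\E w\ \E w',\label{g1}\\
&\E_w\,e^h\le e^{\|h\|^2/2},\label{g2}\\
&\Var_w\psi(h_1,\dots,h_m)\le\sum_{i,j}\langle h_i,h_j\rangle\,\E_w\big[(\partial_i\psi\,\partial_j\psi)(h_1,\dots,h_m)\big],\label{g3}\\
&s\mapsto\log\P_w\{M_j\le s\}\ \text{ is concave on }(0,\infty).\label{g4}
\end{align}
In finite dimension these are Royen's inequality \cite{R}, Anderson's inequality \cite{A} combined with a Gaussian shift, the variance inequality of Brascamp and Lieb \cite{BL}, and Pr\'ekopa's theorem (see also \cite{BL}). They pass to the limit by dominated convergence. In particular a product of weights is a weight, $\E_wh=0$, and $\E_wh^2\le\|h\|^2$.

Let $g:[0,\infty)\to[0,1]$ be either the indicator of $[0,x]$, or a positive, continuous, nonincreasing, log-concave function. In this section we write
$$g_j=g(M_j),\qquad w_{k,l}=\prod_{k<j\le l}g_j,\qquad Z_n=\E w_{0,n},\qquad\lambda=\lim_n Z_n^{1/n},\qquad\P_n=\P_{w_{0,n}} .$$
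By \eqref{g1} the limit exists and $Z_n\le\lambda^n$. We allow boundary weights, because they are needed in Section \ref{s5}.

\begin{proposition}\label{p1}
Let $X$ be absolutely regular. Let $u$ be an $\F_{\le0}$-measurable weight, $v$ an $\F_{>0}$-measurable weight, and $v_n$ the translate of $v$ by $n$. Then $\lambda^{-n}\,\E[u\,w_{0,n}\,v_n]$ converges to a limit in $(0,1]$.
\end{proposition}

Fix an integer $L\ge1$ such that the singular values $\rho_k$ of $P_LP_-$ satisfy $\sum_k\rho_k^2\le1/16$. Let $\HH_-$ and $\HH_+$ be the ranges of $P_-$ and $P_L$. The first lemma says that the interaction across $(0,L]$ is almost of finite rank, uniformly in the weights placed on its two sides.

\begin{lemma}\label{l2}
Let $w_-$ and $w_+$ range over the weights measurable with respect to $\F_{\le0}$ and $\F_{>L}$ respectively.

{\rm (a)} There is a constant $K$, independent of $w_\pm$, such that $\E[w_-w_+]\le K\,\E w_-\,\E w_+$.

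{\rm (b)} For each $\e>0$ there are vectors $y^\pm$ with finitely many entries in $\HH_\pm$, and finitely many smooth compactly supported functions $\varphi_i,\psi_i$, all independent of $w_\pm$, such that
$$\bigg|\frac{\E[F\,w_-\,w_{0,L}\,w_+F']}{\E w_-\,\E w_+}-\sum_i\E_{w_-}[F\varphi_i(y^-)]\ \E_{w_+}[F'\psi_i(y^+)]\bigg|\le\e$$
whenever $F$ is $\F_{\le0}$-measurable, $F'$ is $\F_{>L}$-measurable and $|F|,|F'|\le1$.
\end{lemma}

\begin{proof}
\emph{Step 1.} The singular value decomposition gives orthonormal systems $(\xi_k^\pm)$ in $\HH_\pm$ with $\langle\xi_k^-,\xi_l^+\rangle=\rho_k\delta_{kl}$. The orthogonal complement of $(\xi_k^\pm)$ in $\HH_\pm$ is orthogonal to $\HH_\mp$. Put $\tau_k=\rho_k/(1-\rho_k^2)\le4/15$ and
$$\Theta_N=\prod_{k\le N}(1-\rho_k^2)^{-\frac12}\exp\Big\{\tau_k\xi_k^-\xi_k^+-\tfrac12\rho_k\tau_k\big((\xi_k^-)^2+(\xi_k^+)^2\big)\Big\}.$$
We regard $\Theta_N$ as a function on the product of the two half-path spaces. By Kakutani's theorem, the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t>L}$ has density $\Theta=\lim_N\Theta_N$ with respect to the product of their laws.

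Let $\Q$ be the product of the law of $(X_t)_{t\le0}$ under $\P_{w_-}$ and the law of $(X_t)_{t>L}$ under $\P_{w_+}$. Let $\zeta_k$ be independent standard Gaussian variables. Two applications of \eqref{g2} give, with sums and products over $k\le N$,
$$\E_\Q\,e^{2\sum\tau_k\xi_k^-\xi_k^+}\le\E_{w_+}e^{2\sum\tau_k^2(\xi_k^+)^2}=\E_\zeta\,\E_{w_+}e^{2\sum\tau_k\zeta_k\xi_k^+}\le\E_\zeta\,e^{2\sum\tau_k^2\zeta_k^2}=\prod(1-4\tau_k^2)^{-\frac12}.$$
Hence $\E_\Q\Theta_N^2\le K^2:=\prod_{k\ge1}(1-\rho_k^2)^{-1}(1-4\tau_k^2)^{-1/2}<\infty$, and $\E_\Q\Theta^2\le K^2$ by Fatou's lemma. Since $\E[w_-w_+]=\E w_-\,\E w_+\,\E_\Q\Theta$, this proves (a).

The bound $\E_wh^2\le\|h\|^2$, used on each factor, gives $\E_\Q\big(\sum_{k\in J}\tau_k\xi_k^-\xi_k^+\big)^2\le\sum_{k\in J}\tau_k^2$ for finite $J$. Therefore
$$\E_\Q|\log\Theta-\log\Theta_N|\le\Big(\sum_{k>N}\tau_k^2\Big)^{\frac12}+2\sum_{k>N}\rho_k^2 .$$
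As $|\Theta-\Theta_N|\le(\Theta+\Theta_N)\min(1,|\log\Theta-\log\Theta_N|)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{unif}
\lim_{N\to\infty}\ \sup_{w_\pm}\ \E_\Q|\Theta-\Theta_N|=0 .
\end{equation}

\emph{Step 2.} We claim that there is a continuous function $W$ of finitely many $X_t$, with values in $[0,1]$, such that
\begin{equation}\label{cyl}
\E_w|w_{0,L}-W|\le\frac{\e}{4K}\qquad\text{for every weight }w.
\end{equation}
It is enough to approximate each of the $L$ factors $g_j$ in this sense.

We first replace $g$ by a Lipschitz function with values in $[0,1]$. For continuous $g$ this can be done in the uniform norm. If $g$ is the indicator of $[0,x]$, we modify it on $(x,x+\delta]$ only. By \eqref{g4} and \eqref{g1}, the error is at most
$$\P_w\{x<M_j\le x+\delta\}\le\log\frac{\P_w\{M_j\le x+\delta\}}{\P_w\{M_j\le x\}}\le\frac{2\delta}{x}\log\frac{\P_w\{M_j\le x\}}{\P_w\{M_j\le x/2\}}\le\frac{2\delta}{x}\big|\log\P\{M_j\le x/2\}\big| .$$

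If $\I=\R$, we next replace $M_j$ by the maximum over a grid of mesh $1/m$. For $\delta'>0$, let $\Omega_m$ be the event that $|X_s-X_t|\le\delta'$ for all $s,t\in[0,L]$ with $|s-t|\le1/m$. On $\Omega_m$ the replacement changes $M_j$ by at most $\delta'$. Moreover $\P_w(\Omega_m)\ge\P(\Omega_m)\to1$, by \eqref{g1} and the continuity of the paths. Choosing $\delta$, $\delta'$ and $m$ in this order proves \eqref{cyl}.

By (a) and \eqref{cyl} with $w=w_-w_+$, replacing $w_{0,L}$ by $W$ changes the quotient in (b) by at most $\e/4$.

\emph{Step 3.} Since $\sup_k\rho_k<1$, the sum $\HH_-+\HH_+$ is closed. Projecting the arguments of $W$ onto it, we get
$$\E[W\mid\F_{\le0}\vee\F_{>L}]=p(h^-+h^+),$$
where $p$ is continuous with values in $[0,1]$, and the vectors $h^\pm$ have entries in $\HH_\pm$. The modified quotient thus equals $\E_\Q[FF'\,\Theta\,p(h^-+h^+)]$. By \eqref{unif} we may replace $\Theta$ by a fixed $\Theta_N$, with an error at most $\e/4$.

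Put $y^\pm=(h^\pm,\xi_1^\pm,\dots,\xi_N^\pm)$. Then $\Theta_N\,p(h^-+h^+)=\Phi(y^-,y^+)$ with $\Phi$ continuous. Also $\E_\Q\Phi^2\le K^2$ and $\E_\Q|y^\pm|^2\le\E|y^\pm|^2$. By the Cauchy--Schwarz and Chebyshev inequalities, there is a smooth compactly supported cutoff $\chi$, with $0\le\chi\le1$, such that for all $w_\pm$
$$\E_\Q\big|\Phi-\chi(y^-)\chi(y^+)\Phi\big|\le\e/4 .$$
On the support of $\chi\otimes\chi$, approximate $\Phi$ uniformly within $\e/4$ by a polynomial. The product of this polynomial with $\chi\otimes\chi$ has the form $\sum_i\varphi_i\otimes\psi_i$. This proves (b).
\end{proof}

The second lemma says that the conditioning does not carry information over long distances.

\begin{lemma}\label{l3}
As $n\to\infty$, $\Cov_n(F,F')\to0$, uniformly over $\F_{\le0}$-measurable $F$ and $\F_{>n}$-measurable $F'$ with $|F|,|F'|\le1$.
\end{lemma}

\begin{proof}
Fix $\e>0$ and take $y^\pm,\varphi_i,\psi_i$ from Lemma \ref{l2}. Put $F_0=(F-\E_nF)/2$, and let $0\le k\le n-L$. We apply Lemma \ref{l2}(b), translated by $k$, with $w_-=w_{0,k}$ and $w_+=w_{k+L,n}$. For every $\F_{>k+L}$-measurable $F''$ with $|F''|\le1$, it gives
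\begin{equation}\label{cut}
\big|\E_n[F_0F'']-\theta_k\,\E_{w_+}[F''\Psi_k]\big|\le\theta_k\e .
\end{equation}
Here $\theta_k=Z_kZ_{n-k-L}/Z_n$, which is at most $1/Z_L$ by \eqref{g1}, and
$$\Psi_k=\sum_i\alpha_{ik}\,\psi_i(U^ky^+),\qquad\alpha_{ik}=\E_{w_-}[F_0\,\varphi_i(U^ky^-)],\qquad|\alpha_{ik}|\le\sup|\varphi_i| .$$

Let $S_k=\Psi_k/(\Psi_k^2+\e^2)^{1/2}$. Then $|S_k|\le1$ and $S_k\Psi_k\ge|\Psi_k|-\e\ge F'\Psi_k-\e$. Using \eqref{cut} with $F''=F'$ and with $F''=S_k$, we obtain
$$\E_n[F_0F']\le\E_n[F_0S_k]+3\e/Z_L .$$
Average this over the $N=n-L+1$ values of $k$. As $\E_nF_0=0$ and $|F_0|\le1$,
\begin{equation}\label{avg}
\tfrac12\Cov_n(F,F')\le\Big(\Var_n\Big[\frac1N\sum_kS_k\Big]\Big)^{\frac12}+\frac{3\e}{Z_L}.
\end{equation}

Each $S_k$ is a smooth function of $U^ky^+$. Its partial derivatives are bounded by a constant $K_\e$ which does not depend on $n$, $k$ or $F$. By \eqref{g3}, the variance in \eqref{avg} is at most
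$$\frac{K_\e^2}{N^2}\sum_{k,l=0}^{N-1}\ \sum_{i,j}\big|\langle U^{k-l}y_i^+,y_j^+\rangle\big| .$$
Absolute regularity implies that $\gamma(t)\to0$, so $U^k\to0$ weakly as $|k|\to\infty$. The last expression therefore tends to $0$ as $n\to\infty$. We conclude by applying \eqref{avg} to $\pm F'$ and letting $\e\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Put $z_n=Z_n/\lambda^n$. Omitting $L$ consecutive factors and using Lemma \ref{l2}(a), we find $Z_{n+L+m}\le KZ_nZ_m$. Hence $Z_{N(n+L)}\le(KZ_n)^N$ for all $N$, and so
\begin{equation}\label{bdd}
\lambda^L/K\le z_n\le1 .
\end{equation}

Let $r_n=Z_{n+1}/Z_n\in[Z_1,1]$. By Lemma \ref{l3},
$$r_n(r_{n+1}-r_n)=\Cov_n(g_0,g_{n+1})\to0 .$$
Thus $z_{n+m}/z_n\sim(r_n/\lambda)^m$ as $n\to\infty$, for each fixed $m$. Since the bounds in \eqref{bdd} do not depend on $m$, this forces $r_n\to\lambda$.

Now let $s_n=\lambda^{-n}\E[uw_{0,n}]=z_n\,\E_nu\le1$. By Lemma \ref{l3} again,
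$$s_{n+1}=\lambda^{-1}z_n\,\E_n[ug_{n+1}]=s_n\,r_n/\lambda+o(1).$$
Consequently
\begin{equation}\label{slow}
s_{n+1}-s_n\to0 .
\end{equation}

Fix $\e>0$. Apply Lemma \ref{l2}(b), translated by $n$, with $w_-=uw_{0,n}$, $w_+=w_{n+L,n+L+m}$ and $F=F'=1$. By stationarity, the expectations under $\P_{w_+}$ depend on $m$ only. So there are finitely many bounded sequences $A_i,B_i$ such that
$$\Big|\lambda^Ls_{n+L+m}-\sum_iA_i(n)B_i(m)\Big|\le\e\,s_nz_m\le\e,\qquad n,m\ge0 .$$
The vectors $(B_i(m))_i$ form a bounded subset of a finite-dimensional space. Hence there is $m_0$ such that for every $m$ we can find $m'\le m_0$ with
$$\sup_n|s_{n+L+m}-s_{n+L+m'}|\le3\e\lambda^{-L}.$$
By \eqref{slow}, $\max_{m'\le m_0}|s_{n+L+m'}-s_{n+L}|\to0$. It follows that
$$\limsup_{n\to\infty}\ \sup_m|s_{n+L+m}-s_{n+L}|\le3\e\lambda^{-L}.$$
As $\e$ is arbitrary, $(s_n)$ is a Cauchy sequence.

The case $u=1$ and \eqref{bdd} show that $z_n$ has a positive limit. Therefore $\E_nu=s_n/z_n$ converges, and its limit is at least $\E u>0$ by \eqref{g1}. The law of $X$ is invariant under time reversal, so $\E_nv_n$ also has a positive limit. Finally, Lemma \ref{l3} gives
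$$\lambda^{-n}\E[u\,w_{0,n}v_n]=z_n\big(\E_nu\ \E_nv_n+o(1)\big).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take $u=v=1$ and let $g$ be the indicator of $[0,x]$. We get $Z_n(x)\sim c(x)\lambda(x)^n$ along the integers, which settles the case $\I=\Z$.

If $\I=\R$, apply the same result to the absolutely regular process $X_{t/m}$. It gives $Z_{n/m}(x)\sim c_m\lambda_m^n$. Restricting $n$ to multiples of $m$ shows that $\lambda_m=\lambda(x)^{1/m}$ and $c_m=c(x)$. As $Z_T(x)$ is nonincreasing in $T$, every limit point of $Z_T(x)/\lambda(x)^T$ lies between $c(x)\lambda(x)^{1/m}$ and $c(x)\lambda(x)^{-1/m}$. It remains to let $m\to\infty$.
\end{proof}

\section{\bf Proof of Theorem \ref{t3}.}\label{s4}

We split off a white noise, a familiar device (see for instance \cite{T}). Let $\eta=\frac12\inf f$. In law, $X_j=Y_j+\sqrt\eta\,\zeta_j$, where $Y$ has spectral measure $\mu-\eta$, and the $\zeta_j$ are independent standard Gaussian variables, independent of $Y$. Thus
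\begin{equation}\label{soft}
Z_n(x)=\E\prod_{j=1}^ne^{-V(Y_j)},\qquad V(y)=-\log\P\{|y+\sqrt\eta\,\zeta_1|\le x\}.
\end{equation}

The function $V$ is smooth and even, and $V''(y)=(1-v(y))/\eta$. Here $v(y)>0$ is the variance of $\zeta_1$ conditioned to lie in $[\alpha,\beta]=[(-x-y)/\sqrt\eta,\,(x-y)/\sqrt\eta]$. If $\bar\zeta$ is the conditional mean and $\phi$ the standard Gaussian density, integration by parts gives
$$v(y)=1-\frac{(\beta-\bar\zeta)\phi(\beta)+(\bar\zeta-\alpha)\phi(\alpha)}{\P\{\alpha\le\zeta_1\le\beta\}}<1 .$$
Also $v$ is continuous, $v(y)\to0$ as $|y|\to\infty$, and $v\le x^2/\eta$. Consequently
\begin{equation}\label{conv}
0<a:=\inf V''<1/\eta,\qquad V''\le1/\eta .
\end{equation}
The number $\kappa=1/a-\eta$ is positive, and tends to $0$ as $x\to0$.

Let $C_n$ be the covariance matrix of $(Y_1,\dots,Y_n)$. Then
$$\det(I+aC_n)=a^nD_n(\mu+\kappa),\qquad\det(I+\eta^{-1}C_n)=\eta^{-n}D_n(\mu).$$
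Apply Theorem \ref{t1} to $N$ consecutive blocks of length $n$, with $a'=1/\eta$. We get
$$\Big(\frac{D_n(\mu+\kappa)^N}{D_{Nn}(\mu+\kappa)}\Big)^{\frac12}\le\frac{Z_{Nn}(x)}{Z_n(x)^N}\le\Big(\frac{D_n(\mu)^N}{D_{Nn}(\mu)}\Big)^{\frac12}.$$
Take $N$-th roots and let $N\to\infty$. Szeg\H o's first theorem and \eqref{rate} give \eqref{two}.

Next recall Douglas' formula
\begin{equation}\label{doug}
\sum_k|k||\hat u(k)|^2=\frac1{4\pi^2}\int_{-\pi}^\pi\int_{-\pi}^\pi\frac{|u(s)-u(t)|^2}{|e^{is}-e^{it}|^2}\dd s\dd t .
\end{equation}
In absolute value, the increments of $\log(f+\kappa)$ lie between $\eta/(\eta+\kappa)$ times and $1$ times those of $\log f$. Hence
\begin{equation}\label{comp}
\Big(\frac\eta{\eta+\kappa}\Big)^2\log b(f)\le\log b(f+\kappa)\le\log b(f).
\end{equation}

If (i) holds, then \eqref{two} and \eqref{sz} show that $\mu_s=0$ and $b(f+\kappa)<\infty$. So (iii) follows from \eqref{comp}. If (iii) holds, then $X$ is absolutely regular by \eqref{is}, and Theorem \ref{t2} gives (ii). Clearly (ii) implies (i). Under these conditions, \eqref{two} yields
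$$b(f)^{-1/2}\le c(x)\le b(f+\kappa)^{-1/2},$$
and the last assertion follows from \eqref{comp}.\qed

\section{\bf Proof of Theorem \ref{t4}.}\label{s5}

We keep $\eta,Y,V,a,\kappa$ and $C_n$ from Section \ref{s4}. We denote by $T_n(\cdot)$ the $n\times n$ Toeplitz matrix of a symbol, and by $\|\cdot\|_1$ the trace norm.

The idea is to absorb the factor $e^{-ay^2/2}$ of $e^{-V(y)}$ into the Gaussian law, which removes the poles of $f$. Put $\Sigma_n=C_n(I+aC_n)^{-1}$, and let $\E^\Sigma$ denote expectation when $y\in\R^n$ is centered Gaussian with covariance $\Sigma$. For bounded measurable $g$,
\begin{equation}\label{mass}
\E\prod_{j=1}^ng(Y_j)e^{-aY_j^2/2}=\det(I+aC_n)^{-\frac12}\ \E^{\Sigma_n}\prod_{j=1}^ng(y_j).
\end{equation}
Define
$$\omega=\frac1{a(f+\kappa)},\qquad\sigma=\frac{1-\omega}a=\frac{f-\eta}{1+a(f-\eta)},\qquad\Delta_n=T_n(\omega)-T_n(1/\omega)^{-1}.$$
Since $I+aC_n=T_n(1/\omega)$, we have
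\begin{equation}\label{sig}
\Sigma_n=a^{-1}\big(I-T_n(1/\omega)^{-1}\big)=T_n(\sigma)+a^{-1}\Delta_n .
\end{equation}
Note that $\sigma_0\le\sigma\le1/a$, where $\sigma_0=\eta/(1+a\eta)>0$.

By \eqref{doug}, the space $H^{1/2}$ is stable under Lipschitz maps, and $\mathcal A=H^{1/2}\cap L^\infty$ is an algebra. It contains $A$, hence $1/f$, hence $\ell=-\frac12\log(a+a\kappa/f)$. The outer function with squared modulus $\omega$ is
$$B=A\,e^{\ell+i\tilde\ell}=\sum_{k\ge0}B_ke^{ikt},$$
where $\tilde\ell\in H^{1/2}$ is the conjugate function of $\ell$. The exponential is Lipschitz on vertical strips, so $B\in\mathcal A$ and $\omega=|B|^2\in\mathcal A$. Therefore
\begin{equation}\label{reg}
\sum_kk|B_k|^2<\infty,\qquad\log\sigma\in H^{1/2}.
\end{equation}

We now show that $\Delta_n$ is concentrated near the two ends of $[1,n]$.

\begin{lemma}\label{l4}
The matrices $\Delta_n$ are positive semidefinite. For each $r$, the upper left $r\times r$ corner of $\Delta_n$ converges to a matrix $\Delta^{(r)}$. For $n>2r$, let $\Delta_{n,r}$ be the $n\times n$ matrix with $\Delta^{(r)}$ in the upper left corner, $\Delta^{(r)}$ with its indices reversed in the lower right corner, and zeros elsewhere. Then
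$$\lim_{r\to\infty}\ \limsup_{n\to\infty}\ \|\Delta_n-\Delta_{n,r}\|_1=0 .$$
\end{lemma}

\begin{proof}
We work in $L^2(\omega\dd t/2\pi)$, with $e_j=e^{ijt}$. Let $P$, $Q_n$ and $\Pi_n$ be the orthogonal projections onto the closed spans of the $e_j$ with $j\le0$, with $j>n$, and with $j\notin[1,n]$ respectively.

The kernel of $\Pi_n$ has the basis $e_j/\omega$, $1\le j\le n$. The Gram matrix of this basis is $T_n(1/\omega)$, and $\langle e_i/\omega,e_j\rangle=\delta_{ij}$. So the vectors $(I-\Pi_n)e_j$ form the dual basis, whose Gram matrix is $T_n(1/\omega)^{-1}$. Hence
$$(\Delta_n)_{ij}=\langle\Pi_ne_i,\Pi_ne_j\rangle,\qquad1\le i,j\le n .$$
In particular $\Delta_n\ge0$. As $\omega$ is even, $\Delta_n$ is invariant under the reversal $j\mapsto n+1-j$ of the indices.

The Wold decomposition gives
\begin{equation}\label{wold}
\|Pe_j\|^2=\sum_{k\ge j}|B_k|^2\quad(j\ge1),\qquad\|Q_ne_j\|^2=\sum_{k\ge n+1-j}|B_k|^2\quad(j\le n).
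\end{equation}
Thus $Q_n\to0$ strongly. The weight $\omega$ is comparable to $1/f$, so it is an $A_2$ weight. By the Hunt--Muckenhoupt--Wheeden theorem \cite{HMW}, the Riesz projection is bounded on $L^2(\omega)$. Equivalently, $\rho:=\|PQ_0\|<1$. Since $\|PQ_n\|\le\rho$, we have for every $h$
\begin{equation}\label{angle}
(1-\rho)\|\Pi_nh\|^2\le\|Ph\|^2+\|Q_nh\|^2 .
\end{equation}
Indeed, write $\Pi_nh=p+q$, with $p$ and $q$ in the ranges of $P$ and $Q_n$. Then $\|\Pi_nh\|^2\ge(1-\rho)(\|p\|^2+\|q\|^2)$ and $\|\Pi_nh\|^2=\langle Ph,p\rangle+\langle Q_nh,q\rangle$. The Cauchy--Schwarz inequality gives \eqref{angle}.

Taking $h=e_i-Pe_i$ in \eqref{angle} shows that $\Pi_ne_i\to Pe_i$. For fixed $i,j\ge1$ we deduce, using \eqref{wold}, that
$$(\Delta_n)_{ij}\to\langle Pe_i,Pe_j\rangle,\qquad(\Delta_n)_{i,n+1-j}=\langle e_i,Pe_{n+1-j}\rangle+o(1)\to0 .$$
Let $E$ be the projection of $\R^n$ onto the first $r$ and last $r$ coordinates. We have shown that $\|E\Delta_nE-\Delta_{n,r}\|_1\to0$ for fixed $r$. Moreover, by \eqref{wold} and \eqref{angle},
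$$\tr\big((I-E)\Delta_n\big)\le\delta_r:=\frac2{1-\rho}\sum_{k>r}k|B_k|^2,\qquad\tr\Delta_n\le\delta_0 .$$
Write $\Delta_n-E\Delta_nE=(I-E)\Delta_n+E\Delta_n(I-E)$, and factor $\Delta_n=\Delta_n^{1/2}\Delta_n^{1/2}$. The Cauchy--Schwarz inequality for Hilbert--Schmidt norms gives $\|\Delta_n-E\Delta_nE\|_1\le2\sqrt{\delta_0\delta_r}$. By \eqref{reg}, this tends to $0$ as $r\to\infty$.
\end{proof}

\begin{lemma}\label{l5}
Let $g:\R\to(0,1]$ be even and log-concave. Then $\E^{\Sigma_n}\prod_{j=1}^ng(y_j)\sim c\Lambda^n$ for some $c,\Lambda\in(0,\infty)$.
\end{lemma}

\begin{proof}
For $\Sigma\ge\sigma_0I$ let $\Phi(\Sigma)=\log\E^\Sigma\prod_jg(y_j)$. Let $S$ be the covariance matrix of the Gaussian law tilted by $\prod_jg(y_j)$. Differentiating the Gaussian density, we find that the derivative of $\Phi$ in a symmetric direction $D$ is
$$\tfrac12\tr\big(D(\Sigma^{-1}S\Sigma^{-1}-\Sigma^{-1})\big).$$
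By \eqref{g3}, $0\le S\le\Sigma$. Hence, in every dimension,
\begin{equation}\label{lip}
|\Phi(\Sigma)-\Phi(\Sigma')|\le\frac{\|\Sigma-\Sigma'\|_1}{2\sigma_0},\qquad\Sigma,\Sigma'\ge\sigma_0I .
\end{equation}

Let $W$ be the stationary Gaussian sequence with spectral density $\sigma$. It is absolutely regular, by \eqref{reg} and \eqref{is}. Put $\Sigma_{n,r}=T_n(\sigma)+a^{-1}\Delta_{n,r}$. This is the covariance of $(W_1,\dots,W_n)$ after independent Gaussian vectors have been added to its first $r$ and last $r$ coordinates. Integrating out these two vectors gives
$$e^{\Phi(\Sigma_{n,r})}=\E\Big[u_r(W_1,\dots,W_r)\prod_{r<j\le n-r}g(W_j)\ u_r(W_n,\dots,W_{n-r+1})\Big].$$
Here $u_r(y)=\E\prod_{j\le r}g(y_j+\zeta_j)$, where $\zeta$ is centered Gaussian with covariance $a^{-1}\Delta^{(r)}$. The function $u_r$ is even with values in $(0,1]$, and it is log-concave by Pr\'ekopa's theorem.

By Proposition \ref{p1}, there is $\Lambda>0$, independent of $r$, such that $\Phi(\Sigma_{n,r})-n\log\Lambda$ has a finite limit $l_r$. By \eqref{sig}, \eqref{lip} and Lemma \ref{l4},
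$$\lim_{r\to\infty}\ \limsup_{n\to\infty}\big|\Phi(\Sigma_n)-n\log\Lambda-l_r\big|=0 .$$
So $\Phi(\Sigma_n)-n\log\Lambda$ is a Cauchy sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
By \eqref{conv}, Lemma \ref{l5} applies to both
$$g(y)=e^{-V(y)+ay^2/2}\qquad\text{and}\qquad g(y)=e^{-(1/\eta-a)y^2/2}.$$
In the first case the left-hand side of \eqref{mass} is $Z_n(x)$, by \eqref{soft}. In the second case it is $\eta^{n/2}D_n(\mu)^{-1/2}$. Dividing one identity by the other, we get $Z_n(x)D_n(\mu)^{1/2}\sim c(x)\Lambda_*^n$ with $c(x),\Lambda_*\in(0,\infty)$. Taking $n$-th roots shows that $\Lambda_*=\lambda(x)G(f)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co}]
We have $\inf f>0$, and $f$ is an $A_2$ weight because $2d_r<1$. Further,
$$A(z)=A_*(z)\prod_r(1-e^{-it_r}z)^{d_r},$$
where $A_*$ is outer and $|A_*|^2=1/f_*$. As $\log f_*\in\mathcal A$, we have $A_*\in\mathcal A$, by the argument used for $B$. The other factors are bounded and have coefficients $O(k^{-1-d_r})$, so they also belong to $\mathcal A$. Thus Theorem \ref{t4} applies. For such symbols, Widom's theorem \cite{Wi} states that $D_n(\mu)\sim c\,G(f)^n\,n^{\sum_r d_r^2}$ with $c>0$. This proves the first assertion.

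The spectral density of fractional Gaussian noise is a constant multiple of
$$|1-e^{it}|^2\sum_{k\in\Z}|t+2\pi k|^{-2H-1}=|1-e^{it}|^{1-2H}f_*(t).$$
Here $f_*$ is positive, and smooth away from $t=0$. Near $0$ it is the sum of a smooth function and of $|t|^{2H+1}$ times a smooth function. So $f_*\in C^2$ when $H>1/2$, and we take $m=1$, $d_1=H-1/2$.
\end{proof}

\section{\bf Examples.}\label{s6}

The first two examples show that summability of the covariance, the hypothesis of \cite{KLS}, is neither necessary nor sufficient for purely exponential asymptotics.

\subsection{A non-summable covariance}
Let $X_k=\sum_{m\ne0}|m|^{-1}\xi_{k-m}$, where the $\xi_j$ are independent standard Gaussian variables. This sequence is studied in \cite[Section 4]{W2}, where it is shown that $\gamma(k)\sim4(\log k)/k$.

Its spectral density is $f(t)=4\log^2|1-e^{it}|$. It is unbounded at $0$ and has double zeros at $\pm\pi/3$. Let $q(z)=1-z+z^2$ and $u=\log(f/|q|^2)$. Then $u$ is smooth away from $0$, and near $0$ it differs from $2\log\log(1/|1-e^{it}|)$ by a smooth function. The function $\log\log(1/|1-z|)$ has finite Dirichlet integral near $z=1$, so $u\in H^{1/2}$. By \eqref{is} and Theorem \ref{t2},
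$$Z_n(x)\sim c(x)\lambda(x)^n\qquad\text{for every }x>0 .$$

\subsection{A lacunary covariance}
Let $\mu_s=0$ and $f(t)=3+\sum_{k\ge1}2^{-k/2}\cos(2^kt)$. The covariance is summable, and $f$ is continuous and positive. However $f\notin H^{1/2}$, and so $\log f\notin H^{1/2}$ by \eqref{doug}. Theorem \ref{t3} gives $Z_n(x)=o(\lambda(x)^n)$ for every $x>0$.

\subsection{Fractional Brownian motion between self-similar boundaries}
Let $B_H$ be a fractional Brownian motion with $0<H<1$. Then for every $x>0$ there are $c,\theta>0$ such that
\begin{equation}\label{fbm}
\P\big\{|B_H(t)|\le x\,t^H\ \text{ for all }1\le t\le T\big\}\sim c\,T^{-\theta}.
\end{equation}
For $H=1/2$ this is Breiman's theorem \cite{Br}.

To prove \eqref{fbm}, consider the stationary process $X_t=e^{-Ht}B_H(e^t)$. For $t>0$,
$$2\gamma(t)=e^{-Ht}+e^{Ht}\big(1-(1-e^{-t})^{2H}\big),$$
so $\gamma$ and its derivatives decay exponentially. The spectral density is a constant multiple of
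$$\frac{|\Gamma(1-H+is)|^2}{(H^2+s^2)\,|\Gamma(\frac12+is)|^2},$$
see \cite{NP}. By Stirling's formula, it is bounded below by a positive multiple of $(1+s^2)^{-2}$.

Let $\alpha$ and $\beta$ be finitely supported signed measures on $(-\infty,0]$ and $(L,\infty)$, where $L\ge1$. Let $\tilde\alpha,\tilde\beta\in L^2(\R)$ solve $(1-\partial)^2\tilde\alpha=\alpha$ and $(1+\partial)^2\tilde\beta=\beta$. These functions decay exponentially, and are supported in the same half-lines as $\alpha$ and $\beta$. By Plancherel's formula and the lower bound on the spectral density, the maps $\int X\dd\alpha\mapsto\tilde\alpha$ and $\int X\dd\beta\mapsto\tilde\beta$ are bounded from $L^2(\P)$ to $L^2(\R)$, uniformly in $L$. Integration by parts gives
$$\E\Big[\int X\dd\alpha\int X\dd\beta\Big]=\iint\tilde\alpha(s)\tilde\beta(t)\,k(t-s)\dd s\dd t,\qquad k=(1-\partial)^4\gamma .$$
Hence the squared Hilbert--Schmidt norm of $P_LP_-$ is at most a constant times $\int_L^\infty t\,k(t)^2\dd t$, which tends to $0$.

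So $X$ is absolutely regular, and Theorem \ref{t2} gives \eqref{fbm} with $\theta=-\log\lambda(x)$. This exponent is positive by \cite[Theorem 2]{FFM}.

\begin{thebibliography}{99}

\bibitem{A} T. W. Anderson, (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} {\bf 6}, 170--176.

\bibitem{ACS} R. Assouline, A. Chor and S. Sadovsky, (2024) A refinement of the \v Sid\'ak--Khatri inequality and a strong Gaussian correlation conjecture, arXiv:2407.15684.

\bibitem{AMZ} F. Aurzada, S. Mukherjee and O. Zeitouni, (2017) Persistence exponents in Markov chains, arXiv:1703.06447.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} {\bf 22}, 366--389.

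\bibitem{Br} L. Breiman, (1967) First exit times from a square root boundary, \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 2, 9--16.

\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, (2015) Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, \emph{Adv. Math.} {\bf 280}, 643--689.

\bibitem{FFM} N. D. Feldheim, O. N. Feldheim and S. Mukherjee, (2021) Persistence and ball exponents for Gaussian stationary processes, arXiv:2112.04820.

\bibitem{HMW} R. Hunt, B. Muckenhoupt and R. Wheeden, (1973) Weighted norm inequalities for the conjugate function and Hilbert transform, \emph{Trans. Amer. Math. Soc.} {\bf 176}, 227--251.

\bibitem{IR} I. A. Ibragimov and Y. A. Rozanov, (1978) \emph{Gaussian Random Processes}, Springer, New York.

\bibitem{KLS} A. Klein, L. J. Landau and D. S. Shucker, (1982) Decoupling inequalities for stationary Gaussian processes, \emph{Ann. Probab.} {\bf 10}, 702--708.

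\bibitem{LM} R. Lata\l a and D. Matlak, (2017) Royen's proof of the Gaussian correlation inequality, \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. {\bf 2169}, 265--275.

\bibitem{M} E. Milman, (2025) Gaussian correlation via inverse Brascamp--Lieb, arXiv:2501.11018.

\bibitem{NP} C. J. Nuzman and H. V. Poor, (2000) Linear estimation of self-similar processes via Lamperti's transformation, \emph{J. Appl. Probab.} {\bf 37}, 429--452.

\bibitem{R} T. Royen, (2014) A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions, arXiv:1408.1028.

\bibitem{P} \emph{Sharp persistence asymptotics for fractional Brownian motion}, (2026) preprint, arXiv:2612.33510.

\bibitem{S} B. Simon, (2005) \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}, Amer. Math. Soc., Providence.

\bibitem{T} B. Tsirelson, (2007) Moderate deviations for log-like functions of stationary Gaussian processes, arXiv:math/0703289.

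\bibitem{W1} M. Weber, (2013) On small deviations of stationary Gaussian processes and related analytic inequalities, \emph{Sankhy\=a A} {\bf 75}, 139--170.

\bibitem{W2} M. Weber, (2018) An application of Brascamp--Lieb's inequality, arXiv:1810.04402.

\bibitem{Wi} H. Widom, (1973) Toeplitz determinants with singular generating functions, \emph{Amer. J. Math.} {\bf 95}, 333--383.

\end{thebibliography}
\end{document}
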